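\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\IP}{IP}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Curriculum Learning Makes SGD Universal\\ from a Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
SGD on a neural network can emulate every efficient learning algorithm if the initial weights are designed for that purpose. From i.i.d.\ initial weights it cannot, under standard cryptographic assumptions. We show that a curriculum closes this gap. Take a ReLU network with dense skip connections and i.i.d.\ Gaussian weights, and train all layers by plain SGD with one constant learning rate, on inputs that include enough irrelevant random bits. For every efficient learning algorithm, there is a polynomial-time rule for selecting samples in an initial phase, after which SGD on unselected samples reproduces the predictions of that algorithm. The rule does not depend on the target, and it works even if the initial phase has random labels. The main tool is a controllability theorem: selecting among i.i.d.\ samples steers all weights of a deep network to prescribed values. We also obtain an unconditional exponential separation in sample complexity between curriculum and standard training for noisy-SGD on parities, on a common distribution.
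\end{abstract}

\section{Introduction}
Well-chosen early exercises can change how a student learns from later ones. \emph{Curriculum Learning (CL)}~\cite{BLCW09} applies this idea to neural networks. The model and the optimizer stay as they are, and one only decides which samples to present at each time, by a fixed rule or by looking at the current model~\cite{KPK10}.

Abbe, Cornacchia and Lotfi~\cite{ACL23} separated curriculum from standard training on a common sample distribution. For parities on a mixture of sparse and dense inputs, they showed that starting with the sparse inputs reduces the number of steps of noisy-SGD. Their gap is polynomial, it concerns steps rather than samples, and their layers are trained one at a time. They left open an advantage in sample complexity, more general targets, and curricula that select samples dynamically. These are instances of one question: \emph{how much can be gained by choosing the samples, if nothing else is changed?}

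There is an obvious ceiling. An efficient curriculum followed by SGD is an efficient learner, so it can only learn what is efficiently learnable. SGD reaches this ceiling from hand-designed initial weights~\cite{AS20,AKM21}. It falls short from i.i.d.\ weights, unless noisy parities are easy to learn~\cite{AB22}.

This paper shows that a curriculum reaches the ceiling from i.i.d.\ weights. As in~\cite{ACL23}, training has a first phase on selected samples and a second phase on unselected ones. Our first phase teaches the network a learning algorithm, and needs no information about the target. The second phase is ordinary SGD, and all learning about the target takes place there. For example, one first phase prepares a network to learn any parity of its relevant inputs, by running Gaussian elimination on the samples it receives next.

Two features of the setting are essential to our proof: each layer is connected to all earlier ones, and most input coordinates are irrelevant noise. Our polynomials have very large degrees. The results determine what curricula can do in polynomial time and are not a practical proposal.

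\subsection{Related Literature}
Biased inputs are known to help with parities~\cite{CM23,ACL23} and juntas~\cite{CMM25}, and so are temporally correlated inputs~\cite{CMM26}. Medvedev et al.~\cite{MAC26} study helpful training distributions in general. They show that every small circuit is learned from a distribution that encodes it, using a network with a non-standard design or initialization, and they ask whether standard networks suffice. Their question concerns one fixed distribution that may depend on the target. Our curriculum is adaptive, but it is independent of the target and only selects among samples of the given distribution.

Choosing the sample whose gradient points toward desired weights is the idea of iterative machine teaching~\cite{LDH17,LZZ19}, whose guarantees concern linear models. For deep networks, experiments show that the order~\cite{SSK21} or the design~\cite{WSL26} of the data gives substantial control over the trained model. We know of no earlier polynomial bound for steering all weights of a deep network by selecting samples.

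Our second phase follows the idea of~\cite{AS20,AKM21}: store samples in weights through gradient steps, and read them with a subnetwork that blocks gradients. The construction has to be redone, since the weights we can reach are dense, noisy and subject to a conservation law~\cite{DHL18}. Our identifiability lemma is a quantitative, first-order relative of results that recover ReLU networks from their linear regions~\cite{RK20}.

Our negative results adapt known arguments: the comparison with random labels of~\cite{AS20}, the link between noisy channels and statistical queries~\cite{KLN11,AKM21}, and the symmetry reduction of~\cite{AB22}. For unconditional lower bounds on noiseless SGD in other settings, see~\cite{BS26}.

\section{Setting and Informal Contributions}
A sample is a pair $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. We write $x=(x',u)$, where $x'\in\{\pm1\}^k$ holds the coordinates that the learning task uses, and $\tilde x=(x,1)$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

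The network has $N$ hidden units arranged in layers. As in~\cite{HLM17}, each unit reads the input and all earlier layers, and the output reads all units:
\begin{equation}\label{eq:net}
z_i=W_i\cdot\tilde x+\sum_j C_{ij}h_j,\qquad h_i=\max\{z_i,0\},\qquad \NN(x;\theta)=\sum_i a_ih_i .
\end{equation}
The weight $C_{ij}$ exists when the layer of $j$ precedes that of $i$, and is read as $0$ otherwise. With one hidden layer this is the usual $2$-layer network. We write $\theta=(a,\omega)$ and $\omega=(W,C)$. \emph{All weights are initialized i.i.d.\ $\mathcal N(0,1/d)$ and all are trained.} Unit $i$ is \emph{on} if $z_i>0$.

\begin{definition}[Regular Distribution]
A distribution $\cD$ of samples is \emph{$\epsilon$-regular} if $\cD=\epsilon\cD_0+(1-\epsilon)\cD_1$, where $\cD_1$ is arbitrary and, under $\cD_0$, the vector $u$ is uniform and independent of $(x',y)$, each label has probability at least $\epsilon$, and $\E[(x',1)(x',1)^\top]\succeq\epsilon I$.
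\end{definition}

The mixed distribution $\cD_{\rm mix}$ of~\cite{ACL23} draws a sparse input with probability $\rho$ and a uniform input otherwise. For $\rho\le1-\epsilon$, including $\rho=0$, it is $\epsilon$-regular for every target $f(x')$ that takes each value on at least an $\epsilon$ fraction of the cube.

\paragraph{Informal Description of the Two Training Strategies.}
\begin{itemize}
\item (standard training): Each batch consists of fresh i.i.d.\ samples.
\item (curriculum training): In a first phase, a \emph{curriculum} draws i.i.d.\ samples and decides which ones to pass to SGD. Training then continues as above.
\end{itemize}
The curriculum may read the samples and the current weights. It cannot modify inputs, labels, weights or the learning rate, and it uses each sample at most once. Discarded samples count toward the sample complexity.

\paragraph{Informal Description of the Results.}
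\begin{theorem}[Theorem~\ref{thm:main}, Informal]
For every polynomial-time learning algorithm on $k$ bits and every large enough $d\ge\poly(k)$, there is a target-independent curriculum with the following property. On any regular distribution, it uses $\poly(d)$ samples and leaves a deep enough randomly initialized network in a state from which plain SGD makes the same predictions as the algorithm.
\end{theorem}
\begin{theorem}[Theorem~\ref{thm:neg} and Proposition~\ref{prop:lpn}, Informal]
Without a curriculum, noisy-SGD with polynomially large batches needs $\Omega\big(\binom dk^{1/2}\big)$ uniform samples to learn a $k$-parity. If noisy parities are hard, then plain SGD fails on every member of some efficiently learnable class, for all hyperparameters.
\end{theorem}

\paragraph{Conclusion of Results.}
With a curriculum, SGD from a random initialization learns everything that is efficiently learnable. For plain SGD this gives a superpolynomial advantage over standard training, under a standard assumption. For noisy-SGD, the model of~\cite{ACL23}, the advantage is unconditional and reaches $\poly(d)$ versus $\exp(d^{\Omega(1)})$, in both samples and steps.

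\section{Positive Results for Curriculum Training}
\paragraph{The Algorithm.}
We allow any loss with $-y\,\partial_f\ell(f,y)\in[0.99,1.01]$ for $|f|\le0.01$. This covers the hinge loss, the square loss $\frac12(f-y)^2$ and the logistic loss $2\log(1+e^{-yf})$. The derivative of ReLU at $0$ is taken to be $0$.

\begin{definition}[SGD and Noisy-SGD]
A step of \emph{noisy-SGD} on a batch $(x^s,y^s)_{s\le B}$ is
\[
\theta\leftarrow\theta-\eta\Big(\frac1B\sum_{s=1}^B\big[\nabla_\theta\,\ell(\NN(x^s;\theta),y^s)\big]_A+Z\Big),
\]
where $[\cdot]_A$ clips each coordinate to $[-A,A]$ and $Z$ has fresh i.i.d.\ entries, uniform on $[-\tau,\tau]$. \emph{Plain SGD} is the case $B=1$, $A=\infty$, $\tau=0$.
\end{definition}
All positive results use the learning rate $\eta=d^{-1000}$ and assume that $d$ exceeds an absolute constant. We have not optimized the exponents. Circuits have fan-in two.

\paragraph{Main Theorem.}
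\begin{theorem}[Main Positive Result]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $n\ge\log d$, and let the network have at least $n^5$ layers and $N\le d^c$ units. Let $k,m\le n$, and let $\cA$ be a Boolean circuit with at most $n$ gates that maps $m$ samples in $\{\pm1\}^k\times\{\pm1\}$ and a test point in $\{\pm1\}^k$ to a label. Then there is a curriculum, using at most $\eta^{-2}$ samples and $\poly(d)$ arithmetic operations, with the following property.

Let $\cD$ be any $(1/n)$-regular distribution and let $\cD'$ be any distribution of samples. Run plain SGD from the random initialization, first under the curriculum on $\cD$, and then on unselected i.i.d.\ samples $(x^1,y^1),(x^2,y^2),\dots$ from $\cD'$. With probability at least $1-d^{-c}$, for all $m\le T\le n$, the weights $\theta^T$ after $T$ steps of the second phase satisfy
\[
\pr_{x\sim\cD'}\Big(\sign\NN(x;\theta^T)=\cA\big((x'^{\,t},y^t)_{t\le m};\,x'\big)\Big)\ge1-d^{-c}.
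\]
\end{theorem}

The choice $\cD'=\cD$ is curriculum training on a common distribution. The freedom to take $\cD$ unrelated to $\cD'$ shows that the curriculum does not work by passing the answer to the network.

\begin{corollary}[Universality]\label{cor:univ}
Suppose an algorithm learns a family of tasks on $k$ bits to error $\epsilon$, with probability $1-\epsilon$, in time $\poly(k,1/\epsilon)$. Then for some $d=\poly(k,1/\epsilon)$ there are one network of the form~\eqref{eq:net} and one curriculum such that plain SGD reaches error $2\epsilon$, with probability $1-2\epsilon$, from $\poly(k,1/\epsilon)$ samples of any $\epsilon$-regular distribution whose $(x',y)$-marginal is in the family. Regularity is not needed if the first phase runs on uniform inputs with random labels.
\end{corollary}
\begin{proof}
Let the curriculum draw the random bits of the algorithm. Compile the algorithm and the evaluation of its hypothesis into a circuit $\cA$, and apply Theorem~\ref{thm:main} with $n\ge1/\epsilon$ and $d^c\ge n^5$.
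\end{proof}

\paragraph{Steering the Weights.}
Theorem~\ref{thm:main} rests on a description of weights that a curriculum can reach. There is one necessary restriction. Define the \emph{imbalance}
\[
Q_i(\omega)=|W_i|^2+\sum_jC_{ij}^2-\sum_lC_{li}^2 .
\]
Every gradient step preserves $Q_i(\omega)-a_i^2$ to first order~\cite{DHL18}. Let $q_i$ be the initial value of this quantity. Let $g_i\in\bR^{d-k}$ be the initial weights of unit $i$ on $u$, and let $g_0$ be an independent copy drawn by the curriculum. For a small absolute constant $c_1>0$, set
\[
R=d^{c_1},\qquad\Lambda=\sqrt{\log R},\qquad\alpha=\eta^{1/3},\qquad\Delta=\eta^{3/5}.
\]

\begin{definition}[Blueprint]
Choose $t\in[0,1]$, vectors $v_i\in\bR^{k+1}$ of $\ell_1$-norm at most $\Lambda$, and weights $|C_{ij}|\le R$. Require that $t=1$ or $(v,C)=0$, and that
\[
n_i:=q_i+\sum_lC_{li}^2-\sum_jC_{ij}^2\ge1/R\qquad\text{for all } i.
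\]
The \emph{blueprint} $\omega(t,v,C)$ is the pair $(W,C)$ with
\[
W_i\cdot\tilde x=\sigma_i\big(g_i\cdot u+t\,g_0\cdot u+v_i\cdot(x',1)\big),
\]
where $\sigma_i>0$ is fixed by $|W_i|^2=n_i$, that is, by $Q_i=q_i$.
\end{definition}

\begin{theorem}[Steering]\label{thm:steer}
Let $2\le N\le R$ and $1\le k\le R$, with any number of layers, and let $B\ge1$, $A\ge d$, $\tau\le\eta$. With probability at least $1-d^{-0.03}$ over the initialization and $g_0$, the following holds for every $(1/R)$-regular $\cD$, every blueprint $\omega^*=\omega(1,v,C)$ and every $a^*$ with $|a^*|\le\alpha$. Algorithm~\ref{alg} draws at most $B\eta^{-2}$ samples from $\cD$ and, with probability at least $1-e^{-\sqrt d}$, ends with
\[
|\theta-(a^*,\omega^*)|\le3\Delta .
\]
\end{theorem}

Since Theorem~\ref{thm:steer} allows large batches and gradient noise, it applies in the regime where unconditional lower bounds are available. Write $\chi_S(x)=\prod_{j\in S}x_j$.

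\begin{corollary}[Parities]\label{cor:par}
Let $x\sim\cD_{\rm mix}$ with $0\le\rho\le1/2$, and let $y=\chi_S(x)$ for an unknown $S\subseteq[d]$ of size $k$. With a polynomial-time curriculum, noisy-SGD with $A=d$, $\tau=\eta$ and $B=d^3/\eta$ reaches accuracy $1-o(1)$, with probability $1-o(1)$, from $d^{O(1)}$ samples. The exponent does not depend on $k$. This holds
\begin{enumerate}
\item[(i)] for $k\le d^{c/6}$, on a deep network of the form~\eqref{eq:net};
\item[(ii)] for $k\le(\log d)^{1/4}$, on a $2$-layer network of width $2^k$.
\end{enumerate}
\end{corollary}

\begin{remark}
In Corollary~\ref{cor:par}, unlike in Theorem~\ref{thm:main}, the curriculum itself computes $S$ from the data, and training stops after the first phase. Neither result concerns the sparse-first rule of~\cite{ACL23}.
\end{remark}

\paragraph{Proof Outline.}
The curriculum leads the weights along a path of blueprints and accepts a sample only if its gradient makes progress. We must show that it never gets stuck, and there are three obstacles.

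First, the conditioning of a deep network may decay exponentially with depth. We therefore begin by adding the common direction $g_0$ to all units. On the polynomially rare inputs where $g_0\cdot u$ is very negative, all units are off, except for one or two of our choice whose private noise $g_i\cdot u$ is large. On these inputs the depth plays no role.

Second, a sample can only push the output toward its label, so a useful direction may be available with the wrong sign. We keep the output weights tiny and alternate their sign, which reverses the gradient of the hidden weights. If neither sign gives progress, then the desired direction is close to a rescaling of the units.

Third, gradient steps cannot rescale units. But the current weights and the blueprint have almost the same imbalances, so their difference is not a rescaling.

For Theorem~\ref{thm:main}, the blueprint contains a chain of units whose last activation is about $\eta^{-1/2}$. On edges leaving this chain, a single SGD step has a large effect, which we use to write a sample into memory. The steering error $\eta^{3/5}$ is small enough to survive this amplification. The proofs are in Appendices~\ref{app:steer}--\ref{app:par}.

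\section{Negative Results for Standard Training}
The lower bound of~\cite{ACL23} contains a term proportional to $T/\sqrt B$, so for polynomial batch sizes it covers polynomially many steps. The following version has no such term.

\begin{theorem}[Main Negative Result]\label{thm:neg}
Consider any network with $P$ parameters whose architecture and initialization are invariant under permutations of the inputs. Let $x\sim\cD_{\rm mix}$ and $y=\chi_S(x)$ with $|S|=k$. If $B\ge PA/\tau$, then for any loss and any learning rate schedule, $T$ steps of standard training with noisy-SGD give
\[
\pr\big(\sign\NN(x;\theta^T)=\chi_S(x)\big)\le\frac12+(TB+1)\Big(\tbinom dk^{-1/2}+\rho\Big).
\]
\end{theorem}

The networks of Corollary~\ref{cor:par} have $P\le d^2$, so its hyperparameters satisfy $B\ge PA/\tau$. Take $\rho=0$. With the same network, update rule and distribution, curriculum training uses $d^{O(1)}$ samples and standard training needs $\Omega\big(\binom dk^{1/2}\big)$. The latter is superpolynomial for $2$-layer networks with $k=\lfloor(\log d)^{1/4}\rfloor$, and it is $\exp(d^{\Omega(1)})$ for deep networks with $k=\lfloor d^{c/6}\rfloor$.

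For plain SGD we use the \emph{LPN assumption} in its prediction form. It states that no polynomial-size circuit can predict $\chi_S$ at a fresh point with inverse-polynomial advantage, given uniform samples whose labels are flipped with probability $1/10$, where $S$ is a uniformly random set. Split $x'$ into three blocks $x^{(1)},x^{(2)},x^{(3)}$ of equal length, and let $\IP(x)=(-1)^{\#\{j:\ x^{(1)}_j=x^{(2)}_j=-1\}}$.

\begin{proposition}\label{prop:lpn}
Assume LPN and let $k=d^{\Omega(1)}$. Let $x$ be uniform and let $y$ be $f(x)=\IP(x)f_0(x^{(3)})$ flipped with probability $1/10$, where $f_0$ is any polynomial-size circuit. No polynomial-time learner that is equivariant under sign flips of the inputs predicts $f$ with inverse-polynomial advantage.
\end{proposition}

Standard training of~\eqref{eq:net} is equivariant for every size, learning rate and batch size~\cite{AB22}, because flipping an input and its outgoing weights preserves the initial law and commutes with SGD. On the other hand, let $f_0$ range over a class that is efficiently learnable with label noise, such as conjunctions. Then the functions $f$ are efficiently learnable and the distribution is $(1/10)$-regular. For $k$ a small enough power of $d$, Theorem~\ref{thm:main} gives one curriculum with which plain SGD learns all of them. Both negative results are proved in Appendix~\ref{app:neg}.

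\section{Conclusion}
We showed that selecting samples in an initial phase can replace a hand-designed initialization, and so makes SGD a universal learner. Several questions remain. We do not know whether skip connections and irrelevant coordinates are necessary, or whether a curriculum that cannot read the weights has the same power. Our guarantee covers a prescribed polynomial number of steps in the second phase, and says nothing beyond it. Finally, our lower bound for noiseless SGD is conditional, and the unconditional bound discussed in~\cite{ACL23} is not obtained here.

\appendix

\section{Proof of Theorem~\ref{thm:steer}}\label{app:steer}
Each $O(1)$ below is an absolute constant that does not depend on $c_1$. We choose $c_1$ so small that each $R^{O(1)}$ is at most $d^{0.01}$. Set
\[
r=d^{-1/4},\qquad\kappa=d^{-8},\qquad\gamma=d^{-16}\alpha,
\]
and note that $\eta/\alpha=\alpha^2\le d^{-66}\Delta$.

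Number the units layer by layer. For given $\omega$ and $x$, let $\Pi$ be the diagonal $0/1$ matrix of the units that are on, and let $M=(I-C\Pi)^{-1}$. Then $z=MW\tilde x$ and $h=\Pi z$. The Jacobian $J$ of $h$ with respect to $\omega$ acts on $\delta=(\dot W,\dot C)$ by
\[
J\delta=\Pi M(\dot W\tilde x+\dot Ch),
\]
and $\nabla_a\NN=h$, $\nabla_\omega\NN=J^\top a$. For a diagonal matrix $\Gamma$, define the rescaling operator $S_\Gamma(W,C)=(\Gamma W,\Gamma C-C\Gamma)$. It is self-adjoint, and
\begin{equation}\label{eq:gauge}
\langle\omega,S_\Gamma\omega\rangle=\sum_i\Gamma_{ii}Q_i(\omega),\qquad JS_\Gamma\omega=\Pi M(I-C\Pi)\Gamma z=\Gamma h .
\end{equation}
A sample is \emph{bounded} if $|h|\le d^{0.1}$ and $\|J\|\le d^{0.6}$.

Define waypoints $\omega_j=\omega(j/d,0,0)$ and $\omega_{d+j}=\omega(1,jv/d,jC/d)$ for $0\le j\le d$. The curriculum is Algorithm~\ref{alg}. It uses no knowledge of $\cD$.

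\begin{algorithm}[h]
\caption{Steering curriculum. It halts if it would exceed $B\eta^{-2}$ samples.}\label{alg}
\textsc{Step}(test): Draw a pool of $Bd^4$ samples. A sample \emph{passes} if it is bounded and satisfies the test. If at least $B$ pass, run one SGD step on the first $B$. Otherwise report failure.

\smallskip
\textsc{Adjust}($\bar a$): While $|a-\bar a|>\Delta$, call \textsc{Step}$\big(y\,(\bar a-a)\cdot h\ge d^{-0.01}|\bar a-a|\big)$.

\smallskip
\textsc{Stage}($\bar\omega,\bar a$): Let $\psi(\omega)=\sqrt{|\omega-\bar\omega|^2+\Delta^2}$ and $\Phi(\theta)=|a-\bar a|^2+\kappa\psi(\omega)$. Call \textsc{Step}$\big(-y\langle\nabla\NN,\nabla\Phi\rangle\ge\gamma\big)$ until it fails.

\smallskip
\begin{algorithmic}[1]
\State \textsc{Adjust}($0$)
\For{$j=0,\dots,2d$}
\While{$|\omega-\omega_j|\ge\Delta$}
\State \textsc{Stage}($\omega_j,\pm\alpha e_i$) for each $i\in[N]$ and each sign \Comment{one \emph{round}}
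\EndWhile
\EndFor
\State \textsc{Adjust}($a^*$)
\end{algorithmic}
\end{algorithm}

\subsection{Initialization}
Let $G$ have rows $g_0,\dots,g_N$. For uniform $u$ and an independent standard Gaussian vector $\zeta$, set $\xi=Gu+\sqrt{k/d}\,\zeta$. Part (ii) below is a conditional central limit theorem in the spirit of~\cite{DF84,Ree17}.

\begin{lemma}\label{lem:init}
With probability at least $1-d^{-0.03}$:
(i) all initial weights and all entries of $g_0$ are at most $d^{-0.499}$ in absolute value, and $\|GG^\top-I\|\le0.1$;
(ii) given $G$, the law of $\xi$ is within $d^{-0.2}$ of the standard Gaussian in total variation.
\end{lemma}
\begin{proof}
Part (i) fails with superpolynomially small probability, by Gaussian tails and entrywise concentration of $GG^\top$. For (ii), let $p_G$ be the density of $\xi$ and $\varphi$ the Gaussian density. Take independent copies $(u,\zeta)$ and $(\bar u,\bar\zeta)$. Given $u,\bar u$, and averaging over $G$, the pairs $(\xi_i,\bar\xi_i)$ are independent standard bivariate Gaussians with correlation $\varrho=u\cdot\bar u/d$. Integrating their density on the diagonal against $1/\varphi$ gives
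\[
\E_G\int p_G^2/\varphi=\E\,(1-\varrho)^{-(N+1)} .
\]
We always have $1-\varrho\ge1/d$, and $|\varrho|\le d^{-0.45}$ except with probability $2\exp(-d^{0.1}/2)$. So the expected $\chi^2$-divergence is at most $d^{-0.44}$. It exceeds $d^{-0.4}$ with probability at most $d^{-0.04}$, and total variation is at most its square root.
\end{proof}

We condition on this event. It gives $|a^0|\le d^{-0.49}$ and $|q_i-|g_i|^2|\le d^{-0.9}$. Hence $q_i\in[0.8,1.2]$, the initial $\omega$ is within $d^{-0.4}$ of $\omega_0$, and every blueprint has $\sigma_i\in[R^{-1},R^2]$. Along the path of waypoints, $n_i$ is a convex combination of $q_i$ and its final value, so all waypoints are blueprints. The path is $R^{O(1)}$-Lipschitz, so consecutive waypoints are within $r/10$ of each other.

Call $\omega$ \emph{near} if it is within $r$ of a blueprint, and let $W_u$ be the block of $W$ that acts on $u$. For near $\omega$, we have $|\omega|\le R^{O(1)}$ and $|W_i|\ge1/R$, the columns of $W_u$ have norm at most $2r$, and
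\begin{equation}\label{eq:sv}
|\beta^\top W_u|\ge|\beta|/(2R)\qquad\text{for all }\beta\in\bR^N .
\end{equation}

\subsection{What the Samples Reveal}
Fix a near $\omega$. A sample is \emph{tame} if $\|M\|\le d^{0.01}$ and $d^{-0.01}\le|z_i|\le d^{0.01}$ for all $i$. It is \emph{clean} if, in addition, either $\|C\|\le r$ or at most two units are on. Its \emph{neighbors} are obtained by flipping one bit of $u$. Let $\cX$ be the set of tame samples and their neighbors.

A bit flip changes $MW\tilde x$ by at most $4rd^{0.01}$, which preserves all signs. The forward recursion has a unique solution, so a tame sample and its neighbors share $\Pi$ and $M$. Thus $|h|\le d^{0.02}$ and $\|J\|\le d^{0.52}$ on $\cX$. The same argument gives a stability property:
\begin{equation}\label{eq:stable}
\parbox{0.85\textwidth}{if $|\omega'-\omega|\le1/d$, then at $\omega'$ every sample of $\cX$ has the same $\Pi$ and is bounded, and its $h$ and $J$ change by at most $d\,|\omega'-\omega|$.}
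\end{equation}

\begin{lemma}[Exposure]\label{lem:expo}
Let $\omega$ be near.
\begin{enumerate}
\item[(a)] For all $x'$ and all $i\ne j$, each of the events ``clean, $i$ on, $j$ off'' and ``clean, $i$ and $j$ on'' has probability at least $d^{-0.01}$ over uniform $u$.
\item[(b)] For every $\beta\in\bR^N$, the event ``tame and $y\,\beta\cdot h\ge d^{-0.01}|\beta|$'' has $\cD$-probability at least $d^{-0.02}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t,v,\sigma$ from a blueprint within $r$ of $\omega$. Fix $x'$ and let $Y_i=\sigma_i(\xi_i+t\xi_0+v_i\cdot(x',1))$. Then $\E|W\tilde x-Y|^2\le R^{O(1)}r^2$, so $|W\tilde x-Y|\le d^{-1/8}$ except with probability $d^{-0.2}$. By Lemma~\ref{lem:init}, any set of values of $\xi$ of Gaussian measure $R^{-O(1)}$ occurs together with this bound with probability $R^{-O(1)}$. It remains to exhibit such sets. For (b), let $j$ maximize $|\beta_j|$, and recall that under $\cD_0$ each label has probability at least $1/R$, independently of $u$.

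\emph{Case 1: $t=1$.} Let $F$ be any set of one or two units. Require $\xi_0\in[-6\Lambda,-5\Lambda]$, and $|\xi_l|\le2\Lambda$ for $l\notin F$. Require $Y_l\in[R^{-6},2R^{-6}]$ for the first unit of $F$, and $Y_l\in[R^{-3},2R^{-3}]$ for the second. The conditions for $l\notin F$ hold with probability at least $1-2NR^{-2}$. Each of the other conditions confines one coordinate of $\xi$ to an interval of length at least $R^{-8}$ inside $[-8\Lambda,8\Lambda]$, where the Gaussian density is at least $R^{-32}/3$. So the set has measure $R^{-O(1)}$.

On this set $Y_l\le-2/R$ for $l\notin F$. Since $|C_{ij}|\le2R$, induction over the units shows that the first unit of $F$ has $z\in[R^{-6}/2,3R^{-6}]$, the second has $z\in[R^{-3}/2,3R^{-3}]$, and all others have $-R^{O(1)}\le z\le-1/R$. Exactly the units of $F$ are on. Therefore $(C\Pi)^3=0$ and $\|M\|\le R^{O(1)}$, and the sample is clean. This proves (a). For (b), take $F=\{j\}$ and $y=\sign\beta_j$.

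\emph{Case 2: the blueprint has $(v,C)=0$.} Now the actual weights satisfy $\|C\|\le r$, so $\|M\|\le2$. Require $|\xi_0|\le1$. For each prescribed unit $l$, require $\xi_l\in[2,3]$ to turn it on, or $\xi_l\in[-3,-2]$ to turn it off. For every other unit require $R^{-2}\le|\xi_l+t\xi_0|\le3\Lambda$, which fails with probability at most $3R^{-2}$. This set has measure $\Omega(1)$, and on it $|z-Y|\le2d^{-1/8}$. This proves (a).

For (b), prescribe only unit $j$ and fix the other coordinates of $\xi$. The sum $\sum_l\beta_l\max\{Y_l,0\}$ is constant for $\xi_j\in[-3,-2]$, and differs from that constant by at least $|\beta_j|\sigma_j$ for $\xi_j\in[2,3]$. So on one of the two intervals its absolute value is at least $|\beta_j|/(2R)$. This happens with a fixed sign on a set of measure $\Omega(1)$, and we take $y$ to be that sign.
\end{proof}

The next lemma says that only rescalings change the activations by a linear function of the activations.

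\begin{lemma}[Identifiability]\label{lem:id}
Let $\omega$ be near, let $U\in\bR^{N\times N}$ have diagonal part $\Gamma$, and let $E$ be a set of samples with $\cD(E)\le d^{-2}$. If all entries of $J\delta-Uh$ are at most $\nu$ in absolute value on $\cX\setminus E$, then $|\delta-S_\Gamma\omega|\le d^3\nu$.
\end{lemma}
\begin{proof}
By~\eqref{eq:gauge}, we may subtract $S_\Gamma\omega$ from $\delta$ and $\Gamma$ from $U$. So assume $\Gamma=0$ and write $\delta=(\dot W,\dot C)$.

Call a clean sample \emph{good} if neither it nor any neighbor is in $E$. Bit flips preserve $\cD_0$, so this excludes a set of $\cD_0$-probability at most $(d+1)Rd^{-2}\le d^{-0.9}$. Hence each event of Lemma~\ref{lem:expo}(a) contains a good sample. We use the following fact several times. If an affine function of $u$ is bounded by $b$ at a point and at its neighbors, then each coefficient of $u$ is bounded by $b$.

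\emph{Step 1: $U$ is small.} Let $l\ne j$, and take a good sample with $j$ on and $l$ off. There and at the neighbors, $(J\delta)_l=0$, so $|U_l\Pi MW\tilde x|\le\nu$. Thus $|U_l\Pi MW_u|\le\sqrt d\,\nu$. By~\eqref{eq:sv} and $\|M^{-1}\|\le R^{O(1)}$, we get $|U_{lj}|\le|U_l\Pi|\le d^{0.51}\nu$. It follows that $|J\delta|\le d^{0.55}\nu$ on $\cX\setminus E$.

If unit $i$ is on, then $(J\delta)_i=\dot W_i\cdot\tilde x+\dot C_i\cdot h+C_i\cdot J\delta$. Hence, at good samples with $i$ on and at their neighbors,
\begin{equation}\label{eq:row}
|\dot W_i\cdot\tilde x+\dot C_i\cdot h|\le d^{0.6}\nu .
\end{equation}

\emph{Step 2: $\dot C$ is small.} Fix $i$ with $\dot C_i\ne0$, and let $j$ maximize $|\dot C_{ij}|$. Take a good sample with $i$ and $j$ on, and another with $i$ on and $j$ off. Let their matrices be $\Pi,M$ and $\Pi',M'$. By~\eqref{eq:row}, both $\dot W_{i,u}+\dot C_i\Pi MW_u$ and $\dot W_{i,u}+\dot C_i\Pi'M'W_u$ have norm at most $d^{1.1}\nu$. Subtracting and using~\eqref{eq:sv} gives
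\[
|\dot C_i(\Pi M-\Pi'M')e_j|\le d^{1.2}\nu .
\]
Since $j$ is off in the second sample, $\Pi'M'e_j=0$. If $\|C\|\le r$, then $|\Pi Me_j-e_j|\le2r$. Otherwise only $i$ and $j$ are on, so $\Pi Me_j=e_j+C_{ij}e_i$, while $\dot C_{ii}=0$. In both cases the left side is at least $|\dot C_{ij}|/2$. Therefore $|\dot C_i|\le d^{1.3}\nu$.

\emph{Step 3: $\dot W$ is small.} Now~\eqref{eq:row} gives $|\dot W_i\cdot\tilde x|\le d^{1.4}\nu$ at good samples with $i$ on and at their neighbors. So the entries of $\dot W_{i,u}$ are at most $d^{1.4}\nu$. The remaining part $w$ of $\dot W_i$ then satisfies $|w\cdot(x',1)|\le d^{2.4}\nu$ at these samples.

Under $\cD_0$, the variable $(w\cdot(x',1))^2$ has mean at least $|w|^2/R$ and is at most $(k+1)|w|^2$. It is therefore at least $|w|^2/(2R)$ with probability at least $1/(2R(k+1))$. By Lemma~\ref{lem:expo}(a), some good sample with $i$ on has this property. Hence $|w|\le d^{2.5}\nu$. Summing over all entries proves the lemma.
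\end{proof}

\subsection{The Dynamics}
If a sample passes with probability at least $d^{-3}$, then \textsc{Step} fails with probability at most $e^{-d/8}$, by the Chernoff bound. So with probability at least $1-e^{-\sqrt d}$, no such failure occurs in the first $\eta^{-2}$ pools. We assume this. The counts below show inductively that the algorithm stays within these pools and within its sample budget.

We will always have $|a|\le d^{-0.4}$. On bounded samples this gives $|\NN|\le0.01$, and clipping is inactive. A step therefore adds to $\theta$ an average of vectors $\eta\phi\,y\,(h,J^\top a)$ with $\phi\in[0.99,1.01]$, plus noise of norm at most $\eta^2d$.

\begin{lemma}[Adjusting the Output]\label{lem:adj}
Suppose \textsc{Adjust}$(\bar a)$ starts within $r/2$ of a blueprint, with $|a|,|\bar a|\le b$ and $\alpha\le b\le d^{-0.49}$. Then it ends within $1/\eta$ steps and moves $\omega$ by at most $d^{0.65}b^2$.
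\end{lemma}
\begin{proof}
While $\omega$ is near, Lemma~\ref{lem:expo}(b) shows that \textsc{Step} does not fail. Since $|a-\bar a|>\Delta\ge\eta d$, each step lowers $|a-\bar a|$ by at least $\eta d^{-0.01}/2$. So $|a|\le3b$, and there are at most $4bd^{0.01}/\eta$ steps. Each moves $\omega$ by at most $4\eta bd^{0.6}$. The total is at most $d^{0.65}b^2\le d^{-0.33}$, so $\omega$ stays near.
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
Suppose a stage starts with $|a-\bar a|\le3\alpha$ and $\psi\le r/2$. Then each step lowers $\Phi$ by at least $\eta\gamma/2$. At the end, a sample passes with probability less than $d^{-3}$, and $|a-\bar a|\le d^{-7}\alpha$.
\end{lemma}
\begin{proof}
Initially $\Phi\le\kappa r$. While this holds, $\omega$ is near, $|a|\le d^{-3}$, and a step has length at most $2\eta d^{0.1}$. Also $|\nabla\Phi|\le1$, and the Hessian of $\Phi$ has norm at most $1/\Delta$. So a step changes $\Phi$ by at most
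\[
-0.99\,\eta\gamma+\eta^2d+2\eta^2d^{0.2}/\Delta\le-\eta\gamma/2 .
\]
Hence the stage ends, and by our assumption on the pools the passing probability is then below $d^{-3}$. With $\delta=-\nabla\psi$, which has norm at most $1$, the test reads
\begin{equation}\label{eq:test}
y\big[2(\bar a-a)\cdot h+\kappa\,a\cdot J\delta\big]\ge\gamma .
\end{equation}
Some sample in the event of Lemma~\ref{lem:expo}(b), with $\beta=\bar a-a$, must violate it. Thus $2d^{-0.01}|\beta|-\kappa d^{0.6}(\alpha+|\beta|)<\gamma$, which gives $|\beta|\le d^{-7}\alpha$.
\end{proof}

Consider a round that starts with $|a|\le2\alpha$ and $\psi\le r/3$. Each stage raises $\psi$ by at most $9\alpha^2/\kappa$ and ends with $|a|\le2\alpha$, so Lemma~\ref{lem:stage} applies to all its stages. Summing over them, the number $T_{\rm round}$ of steps in the round satisfies
\begin{equation}\label{eq:count}
T_{\rm round}\cdot\eta\gamma/2\le\kappa(\psi_{\rm start}-\psi_{\rm end})+18N\alpha^2 .
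\end{equation}

\begin{lemma}[One Round]\label{lem:round}
Suppose such a round starts with $|\omega-\bar\omega|\ge\Delta$ and $\max_i|Q_i(\omega)-q_i|\le\Delta/d$. Then $\kappa(\psi_{\rm start}-\psi_{\rm end})\ge\alpha^2$.
\end{lemma}
\begin{proof}
Suppose not. Let $\omega,\psi,\cX,h,J$ and $\delta=(\bar\omega-\omega)/\psi$ refer to the start of the round.

By~\eqref{eq:count}, the round has at most $d^{17}\alpha/\eta$ steps. So $|a|\le d^{18}\alpha$ throughout, and the hidden weights move by at most $d^{36}\alpha^2\le d^{-30}\Delta$. Since $\nabla\psi$ is $(1/\Delta)$-Lipschitz, $\delta$ changes by at most $d^{-30}$ during the round. By~\eqref{eq:stable}, so do $h$ and $J$ on $\cX$, and the samples of $\cX$ remain bounded.

Let $E$ be the set of samples that pass at the end of at least one stage of the round. Then $\cD(E)\le2Nd^{-3}\le d^{-2}$. At the end of the stage with $\bar a=\pm\alpha e_i$, put $\beta_i^\pm=2(\bar a-a)/(\kappa\alpha)$. Lemma~\ref{lem:stage} gives $|\beta_i^\pm|\le2d$ and $|a/\alpha\mp e_i|\le d^{-7}$. The samples of $\cX\setminus E$ violate~\eqref{eq:test}. Dividing by $\kappa\alpha$, we obtain
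\begin{equation}\label{eq:pm}
y\big[\beta_i^\pm\cdot h\pm(J\delta)_i\big]\le d^{-6}\qquad\text{on }\cX\setminus E .
\end{equation}
Adding the two inequalities gives $y(\beta_i^++\beta_i^-)\cdot h\le2d^{-6}$ on $\cX\setminus E$. By Lemma~\ref{lem:expo}(b), $|\beta_i^++\beta_i^-|\le2d^{-5.99}$. The two left sides of~\eqref{eq:pm} are therefore opposite up to $2d^{-5.97}$, and so
\[
|(J\delta)_i+\beta_i^+\cdot h|\le d^{-5}\qquad\text{on }\cX\setminus E,\text{ for all }i .
\]
Lemma~\ref{lem:id} now gives a diagonal $\Gamma$ with $|\delta-S_\Gamma\omega|\le d^{-2}$. Since $1/2\le|\delta|^2\le1$, we have $\langle\delta,S_\Gamma\omega\rangle\ge0.4$ and $|\Gamma_{ii}|\le2/|W_i|\le2R$. Recall that $\bar\omega=\omega+\psi\delta$ and $Q_i(\bar\omega)=q_i$. By~\eqref{eq:gauge},
\[
\sum_i\Gamma_{ii}\big(q_i-Q_i(\omega)\big)=2\psi\langle\delta,S_\Gamma\omega\rangle+\psi^2\langle\delta,S_\Gamma\delta\rangle\ge0.8\psi-4R\psi^2\ge\Delta/2 .
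\]
The left side is at most $2RN\Delta/d$, a contradiction.
\end{proof}

\paragraph{End of the Proof.}
By Lemma~\ref{lem:adj}, the first call to \textsc{Adjust} ends with $|a|\le\Delta$ and $|\omega-\omega_0|\le r/10$. We show by induction that Lemma~\ref{lem:round} applies to every round. The value of $\psi$ decreases from round to round, and consecutive waypoints are within $r/10$. So only the condition on the imbalances needs checking.

For each earlier round, Lemma~\ref{lem:round} bounds the right side of~\eqref{eq:count} by $19N\kappa(\psi_{\rm start}-\psi_{\rm end})$. These bounds sum to at most $19N\kappa(2d+1)r\le1$. Hence there have been at most $d^{17}/(\eta\alpha)$ steps and at most $\alpha^{-2}$ stages so far.

By~\eqref{eq:gauge}, $\langle\nabla Q_i,J^\top a\rangle=2a_ih_i$, so the gradient has no first-order effect on $Q_i(\omega)-a_i^2$. The noise and the second-order terms change it by at most $d^2\eta^2$ per step. Therefore
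\[
|Q_i(\omega)-q_i|\le4\alpha^2+d^{19}\eta/\alpha\le\Delta/d ,
\]
which completes the induction.

The loop thus ends with $|\omega-\omega^*|<\Delta$. By Lemma~\ref{lem:adj} with $b=2\alpha$, the last call gives $|a-a^*|\le\Delta$ and moves $\omega$ by at most $\Delta$. In total at most $d^{18}\eta^{-4/3}$ pools are drawn, and they contain fewer than $B\eta^{-2}$ samples.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $c=10^{-7}c_1$. We construct $\theta^*=(a^*,\omega^*)$ from $\cA$, the initialization and $g_0$. The curriculum is Algorithm~\ref{alg} with this target. We then analyze SGD from any point within $3\Delta$ of $\theta^*$.

Call an input \emph{typical} if $|g_l\cdot u|\le\Lambda/600$ for all $0\le l\le N$. Over the choice of $G$, any fixed input is atypical with probability at most $2(N+1)R^{-1/720000}\le d^{-10c}$. The samples of the second phase are independent of $G$. So, except with probability $2d^{-9c}$, the inputs $x^1,\dots,x^n$ are typical and the atypical inputs have $\cD'$-probability at most $d^{-c}$. It suffices to prove that the network then agrees with $\cA$ on every typical input.

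\subsection{The Blueprint}
Set $s=10^{-6}n^{-2}$ and $w=1000n$. Choose integers $L,L'=O(\log d)$ and a real $\lambda\in[2,4]$ with
\begin{equation}\label{eq:gain}
\eta s\sum_{l=0}^L\lambda^{2l}=\frac{10}w,\qquad\frac\alpha4<2^{-L'}\le\frac\alpha2 .
\end{equation}
For the first equation, take the largest $L$ for which the left side at $\lambda=2$ is at most $10/w$, and then increase $\lambda$.

The design contains two chains of units, the \emph{carrier} $p_0,\dots,p_L$ and the \emph{amplifier} $o_0,\dots,o_{L'}$. Give unit $i$ the scale $K_i=\lambda^l$ if $i=p_l$, the scale $K_i=2^l$ if $i=o_l$, and $K_i=1$ otherwise. Define
\[
\hat z_i=\frac{z_i}{sK_i},\qquad\hat h_i=\frac{h_i}{sK_i},\qquad\hat W_i=\frac{W_i}{sK_i},\qquad\hat C_{ij}=\frac{C_{ij}K_j}{K_i},\qquad\hat a_j=a_jK_j .
\]
These normalized quantities form a ReLU network with output $\NN/s$. The \emph{working} units are listed below in order, and we place one in each layer.

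\begin{center}
\begin{tabular}{ll}
\toprule
Unit & Designed value of $\hat z$\\
\midrule
carrier $p_0$ & $1$\\
carrier $p_l$, $l\ge1$ & $\hat h_{p_{l-1}}$\\
input unit $j$, $1\le j\le k$ & $x'_j$\\
cell $(t,j)$, $1\le t\le m$, $0\le j\le k$ & $1$\\
probe $(t,j)$ & $\hat h_{{\rm cell}(t,j)}-3$\\
NOR gate reading units $i,i'$ & $1-3\hat h_i-3\hat h_{i'}$\\
write gate $(t,j)$ & $\hat h_{{\rm cell}(t,j)}-30\,\hat h_{{\rm inh}(t,j)}$\\
amplifier $o_0$ & $1+2\hat h_{\rm out}+w\sum_{t,j}\hat h_{{\rm write}(t,j)}$\\
amplifier $o_l$, $l\ge1$ & $\hat h_{o_{l-1}}$\\
\bottomrule
\end{tabular}
\end{center}

The designed output is $\NN/s=\hat h_{o_{L'}}-2\hat h_{p_L}$. By~\eqref{eq:gain}, $|a^*|\le\alpha$.

The NOR gates form a Boolean circuit whose inputs are the on/off states of the input units, cells and probes. Call a cell \emph{blank} if it is on and its probe is off. Call slot $t$ \emph{current} if $t$ is the least index for which cell $(t,0)$ is blank. The circuit has the following outputs, all distinct NOR gates.
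\begin{itemize}
\item The gate ${\rm inh}(t,j)$ is off exactly when slot $t$ is current and either $j=0$ or $x'_j=1$.
\item The gate ${\rm out}$ is on exactly when $\cA$ returns $+1$ on the stored samples and $x'$. The $t$-th stored label is $+1$ iff probe $(t,0)$ is on. Coordinate $j$ of the $t$-th stored input is $+1$ iff cell $(t,j)$ is not blank.
\end{itemize}
There are $O(n^2)$ working units.

We realize this design as a blueprint $\omega(1,v,C)$. Each working unit is to have $\sigma_i=3s/\Lambda$. Its direct term, which is $0$, $1$, $-3$ or $x'_j$, then corresponds to a vector $v_i$ of $\ell_1$-norm at most $\Lambda$. On typical inputs, the term $\sigma_i(g_i+g_0)\cdot u$ changes $\hat z_i$ by at most $0.01/K_i$.

It remains to match the imbalances. Let $D_i=q_i-Q_i$ for the weights specified so far. Over the working units, $\sum_i|D_i|=O(n^4)$. Reserve one \emph{source} unit before the working units and $n_{\rm s}=O(n^4)$ \emph{sink} units after them, with $n_{\rm s}\ge4\sum_i|D_i|$. If $D_i>0$, add an edge of weight $\sqrt{D_i}$ from the source to $i$. If $D_i<0$, add an edge of weight $-\sqrt{|D_i|/n_{\rm s}}$ from $i$ to each sink. All other entries of $C$ are zero.

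Every working unit now has $Q_i=q_i$ with the intended $\sigma_i$, and $n_i\ge\sigma_i^2\ge1/R$. Every other unit has $n_i\ge1/2$, and we give it $v_i\cdot(x',1)=-\Lambda$. Its designed incoming edges are nonpositive, so on typical inputs its designed $z_i$ is at most $-1/R$. Finally, $|C_{ij}|\le R$ and the design uses $O(n^4)\le n^5$ layers. So $\omega^*$ is a blueprint and Theorem~\ref{thm:steer} applies.

\subsection{The Second Phase}
Let $\hat b_i=K_i\,\partial\NN/\partial z_i$, so that $\hat b=\Pi(\hat a+\hat C^\top\hat b)$. If $|\NN|\le0.01$, a step on $(x,y)$ adds
\begin{equation}\label{eq:upd}
\eta s\phi y\,\hat b_i\hat h_j\frac{K_j^2}{K_i^2}\ \text{ to }\hat C_{ij},\qquad
\eta s\phi y\,\hat h_jK_j^2\ \text{ to }\hat a_j,\qquad
\frac{\eta\phi y\,\hat b_i}{sK_i^2}\,\tilde x\ \text{ to }\hat W_i,
\end{equation}
with $\phi\in[0.99,1.01]$. Call a weight \emph{fast} if it leads from a carrier unit to a non-carrier unit or to the output, and \emph{slow} otherwise. By~\eqref{eq:gain}, $K_i^2\le d/\eta$ for all $i$. So at the start of the second phase, every normalized weight is within $d^{-99}$ of its designed value.

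\begin{lemma}\label{lem:rec}
After $T\le n$ steps on typical inputs, the following hold on every typical input.
\begin{enumerate}
\item[(a)] Non-working units are off, and $|\hat h_{p_l}-1|\le0.021$ for all $l$.
\item[(b)] Call $(t,j)$ \emph{written} if $t\le T$ and either $j=0$ or $x^t_j=1$. An unwritten cell is blank. A written cell and its probe are both on if $y^t=1$, and both off if $y^t=-1$.
\item[(c)] Input units and NOR gates have their intended states, and a write gate is on iff its gate ${\rm inh}$ is off. When on, these units have $\hat h\in[0.9,1.1]$.
\item[(d)] The amplifier is on, and $\NN/s$ is within $0.1$ of $2\hat h_{\rm out}-1+w\sum_{t,j}\hat h_{{\rm write}(t,j)}$. In particular $|\NN|\le0.01$.
\item[(e)] All $|\hat h_i|$ and $|\hat b_i|$ are at most $d$. Outside the carrier, $|\hat b_i-b_i|\le d^{-90}$. Here $b_i=1$ on the amplifier, $b_i=2$ on ${\rm out}$ if it is on, $b_i=w$ on the write gates that are on and on their cells, and $b_i=0$ elsewhere.
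\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $T$, assuming the claims at all earlier times.

\emph{Weights.} For a slow weight in $\hat C$ or $\hat a$, the squared scale factor in~\eqref{eq:upd} is at most $16/\alpha^2$. By (e), each earlier step changed each slow weight, including those in $\hat W$, by at most $d^{-300}$. So slow weights are within $2d^{-99}$ of their designed values.

The changes of the fast weights act as biases. On an input satisfying (a), equations~\eqref{eq:gain} and~\eqref{eq:upd} show that step $t$ contributes
\begin{equation}\label{eq:shift}
\frac{10}w\,\vartheta\,y^t\,\hat b_i^{\,t}K_i^{-2},\qquad\vartheta\in[0.9,1.1],
\end{equation}
to $\hat z_i$ for each non-carrier unit $i$, where $\hat b^{\,t}$ is the value at that step. It contributes at most $11/w$ in absolute value to $\NN/s$.

By (b) and (c) at earlier times, the write gates that were on at step $t$ are the gates $(t,j)$ with $j=0$ or $x^t_j=1$. There were none if $t>m$. We sum~\eqref{eq:shift} over the steps using (e). Up to errors of at most $d^{-80}$:
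\begin{itemize}
\item a written cell $(t,j)$ and its write gate are each shifted by an amount in $y^t\cdot[9,11]$;
\item ${\rm out}$ is shifted by at most $0.022$, the unit $o_l$ by at most $0.011\cdot4^{-l}$, and $\NN/s$ by at most $0.011$;
\item no other unit is shifted.
\end{itemize}

\emph{Forward pass.} We go through the units in order. As long as the earlier activations are at most $d$, the remaining weight errors change $\hat z_i$ by at most $d^{-80}$. So non-working units are off. The noise along the carrier sums to at most $\sum_l0.01\lambda^{-l}\le0.02$, which gives (a).

An unwritten cell has $\hat z\in[0.98,1.02]$. A written cell has $\hat z\in[9.9,12.1]$ if $y^t=1$, and $\hat z<0$ if $y^t=-1$. Its probe has $\hat z\ge6$ in the first of these two cases, and all other probes are off. This gives (b).

A NOR gate has $\hat z\in[0.96,1.04]$ if its inputs are off, and $\hat z\le1.04-2.7<0$ otherwise. If ${\rm inh}(t,j)$ is on, the write gate has $\hat z\le12.1+11.1-27<0$. If it is off, then slot $t$ is current, so $(t,j)$ is unwritten and the write gate has $\hat z\in[0.9,1.1]$. This gives (c).

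The error in the output is at most $0.02+0.015$ from the amplifier, $0.042$ from the carrier, and $0.011$ from the fast output weights. At most $k+1$ write gates are on, so $|\NN|\le s(4+1.1w(k+1))\le0.01$. This gives (d) and the bound on $\hat h$.

\emph{Backward pass.} A NOR gate that is on has all its inputs off, and a write gate that is on has its gate ${\rm inh}$ off. So, outside the carrier, the designed edges between two units that are on are only the following: cell to probe, cell to write gate, write gate to $o_0$, ${\rm out}$ to $o_0$, and the amplifier chain. With the designed weights and the actual $\Pi$, the equation for $\hat b$ on the units after the carrier therefore has the solution $b$.

Any two units are joined by at most one path of these edges, of weight at most $w$. So the inverse of this linear system has norm at most $Nw\le d$. The system involves only slow weights, and the actual solution is thus within $d^{-90}$ of $b$. Finally, fast weights are $O(n)$ by~\eqref{eq:gain} and~\eqref{eq:upd}, and the normalized carrier has unit gains up to $2d^{-99}$. Hence $|\hat b_{p_l}|=O(LNnw)\le d$. This gives (e).
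\end{proof}

For $m\le T\le n$, no slot is current, so all write gates are off. By (b), the stored samples are $(x'^{\,t},y^t)_{t\le m}$. By (c) and (d), $\sign\NN$ equals the output of $\cA$ on every typical input. The failure probabilities sum to at most $d^{-0.03}+e^{-\sqrt d}+2d^{-9c}\le d^{-c}$.\qed

\section{Proof of Corollary~\ref{cor:par}}\label{app:par}
A wrong parity agrees with a sample with probability at most $3/4$. So Gaussian elimination on $10d$ samples finds $S$ with probability $1-o(1)$. The curriculum then takes $x'$ to be the coordinates in $S$. The distribution is $(1/2)$-regular, and Theorem~\ref{thm:steer} applies.

For (i), let $n=\max\{k,\lceil\log d\rceil\}$ and take $n^5$ layers of one unit. Use the blueprint of Appendix~\ref{app:main} with $m=0$ and the parity circuit. Lemma~\ref{lem:rec} with $T=0$ gives the claim.

For (ii), index the units by $b\in\{\pm1\}^k$. Use the blueprint $\omega(1,v,0)$ with
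\[
v_b\cdot(x',1)=\frac\Lambda{2k}(b\cdot x'-k+1),\qquad a^*_b=\frac\alpha{\sqrt N}\prod_jb_j .
\]
Suppose $|g_l\cdot u|\le\Lambda/(8k)$ for all $l$. Then only the unit $b=x'$ is on, and $\chi_S(x)\NN(x;\theta^*)\ge\alpha/d$. An error of $3\Delta$ in the weights changes the output by at most $d^2\Delta<\alpha/d$. The supposition fails with probability at most $2(2^k+1)\exp(-\Lambda^2/(128k^2))=o(1)$ over $G$ and $x$, and Markov's inequality concludes the proof.\qed

\section{Proofs of the Negative Results}\label{app:neg}
\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Except with probability $\rho(TB+1)$, all samples and the test point come from the uniform component. So we may assume $\rho=0$. By permutation invariance, the accuracy is the same for all $S$, and we average over $S$. Put $K=\binom dk$. We compare with the \emph{null} process, in which labels are independent uniform signs.

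Fix $\theta$, and let $p(\cdot\,|\,x,y)$ be the density of $B^{-1}[\nabla_\theta\ell]_A+Z$ for a single sample $(x,y)$. It is at most $(2\tau)^{-P}$. It is supported in a fixed box of volume $(2\tau+2A/B)^P\le e(2\tau)^P$. The densities of this vector under $\chi_S$ and under the null differ at a point $\zeta$ by
\[
\tfrac12\,\E_x\big[\chi_S(x)\big(p(\zeta\,|\,x,1)-p(\zeta\,|\,x,-1)\big)\big].
\]
By Bessel's inequality, the average over $S$ of the absolute value of this difference is at most $\frac12(2\tau)^{-P}K^{-1/2}$. Integrating over the box, the average total variation distance is at most $K^{-1/2}$.

Adding the independent gradients of the other samples does not increase this distance. Replacing the $B$ samples one at a time, we find that the two laws of a step from $\theta$ are at average distance at most $BK^{-1/2}$. We sum this along the null trajectory, whose law does not depend on $S$. The two laws of $\theta^T$ are then at average distance at most $TBK^{-1/2}$. Under the null, the predictor is independent of $S$, and Bessel's inequality bounds its average accuracy by $\frac12+K^{-1/2}$.
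\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpn}]
This is the reduction of~\cite{AB22}, applied to a different function. Flipping $x^{(2)}_j$ for all $j\in S$ turns $f(x)$ into $f(x)\chi_S(x^{(1)})$ and preserves the input law. An equivariant learner therefore has the same advantage on all these targets. Given noisy samples of $\chi_S(x^{(1)})$, append uniform coordinates, multiply each label by $f(x)$, and run the learner. Its prediction at a fresh point, multiplied by $f(x)$, predicts $\chi_S(x^{(1)})$ with that advantage. Since $k=d^{\Omega(1)}$, an inverse-polynomial advantage contradicts LPN.
\end{proof}

\end{document}
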